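# PERTURBATION BOUNDS OF FINITE ELEMENT LINEAR COMPLEMENTARITY PROBLEMS WITHOUT THE DISCRETE MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Xiang showed that a linear complementarity problem (LCP) with an M-matrix has the same condition number as the linear system with that matrix. We prove that this remains true, in the maximum norm and up to a mesh-independent factor, for finite element matrices with no sign condition. The result covers Lagrange elements of any degree on sufficiently fine quasi-uniform simplicial meshes of arbitrary bounded polyhedral domains, in any dimension. The operator is scalar, second order and elliptic, with Lipschitz diffusion and convection coefficients and a bounded nonnegative reaction coefficient. The main step is a weak maximum principle, with no logarithmic factor, that holds uniformly over all subsets of the nodes. For linear elements it gives maximum norm error estimates for the obstacle problem without an angle condition. For every degree it gives a Newton-type method that solves the discrete obstacle problem to accuracy $\epsilon$ with $O(\log^2(1/(h\epsilon)))$ linear systems, where $h$ is the mesh size.

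**Key words.** Perturbation bounds, linear complementarity problems, obstacle problems, weak maximum principle, Newton-type methods

**AMS subject classifications.** 90C33, 65K15, 65N30

## 1. Introduction.

Given $M\in R^{n\times n}$ and $q,\psi\in R^n$, consider the complementarity problem

$$\min(x-\psi,\;Mx+q)=0.\tag{1.1}$$

For $\psi=0$ this is LCP$(M,q)$, and a translation reduces the general case to that one. When $M$ is a P-matrix, meaning that its principal minors are positive, (1.1) has exactly one solution [10]. We write it as $x(q,\psi)$.

In [5], Chen and Xiang measured the sensitivity of this solution by

$$\beta(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}D\|,\qquad D=\operatorname{diag}(d).$$

We use the maximum norm throughout. In this norm their results include the following.

**LEMMA 1.1.** [5] *Let $M$ be a P-matrix. Then $I-D+DM$ is nonsingular for all $d\in[0,1]^n$, and*

(i) $\|x(q,0)-x(p,0)\|\le\beta(M)\|q-p\|$;

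(ii) $\beta(M)=\|M^{-1}\|$ *if $M$ is an M-matrix;*

(iii) $\beta(M)\le\|\tilde M^{-1}\|$ *if $M$ is an H-matrix with positive diagonal and comparison matrix $\tilde M$.*

Obstacle problems are a principal source of large LCPs. The maximum norm is the natural one for them, because the contact set is defined pointwise. But a finite element matrix is an M-matrix only in special situations, such as linear elements for the Laplacian on a nonobtuse mesh [8]. Obtuse angles, anisotropic diffusion and higher degree all destroy the sign pattern, and the matrix need not even be an H-matrix (Example 3.1). Positive definiteness alone does not give a substitute for (ii) in this norm (Example 2.1).

In this paper, we remove the sign condition. We use a companion of $\beta(M)$,

$$\gamma(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}(I-D)\|.$$

Let $M$ be the Lagrange finite element matrix, of any degree, of the operator $-\operatorname{div}(A\nabla u)+b\cdot\nabla u+cu$ with Dirichlet conditions on a bounded polyhedral domain in $R^m$. Suppose that $A$ is symmetric and uniformly elliptic, $A$ and $b$ are Lipschitz, $c\ge0$ is bounded, and the simplicial mesh is quasi-uniform with sufficiently small size $h$. Our main result is that $M$ is a P-matrix and

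$$\gamma(M)\le C,\tag{1.2}$$

where $C$ depends neither on $h$ nor on the shape of the domain. Under these assumptions we obtain the following consequences.

- The LCP is conditioned like the linear system:
$$\|M^{-1}\|\le\beta(M)\le C\|M^{-1}\|.\tag{1.3}$$
- The discrete obstacle problem is uniformly stable:
$$\|x(q,\psi)-x(p,\chi)\|\le C\left(h^{-m}\|q-p\|+\|\psi-\chi\|\right).\tag{1.4}$$
- For linear elements and the Laplacian on a convex polygon or a convex three-dimensional polyhedron, if the solution $u$ and the obstacle are in $C^{1,1}(\bar\Omega)$, then
$$\|u-u_h\|_{L^\infty}=O(h^2|\ln h|)\tag{1.5}$$
with no acuteness condition on the mesh.
- A Newton-type method solves (1.1) to accuracy $\epsilon$, relative to the data, with $O(\log^2(1/(h\epsilon)))$ linear systems.

Inequality (1.2) says that a finite element function which satisfies the homogeneous discrete equation on *any* set of nodes is bounded by $C$ times its largest absolute value at the other nodes. When the set consists of all interior nodes, this is the weak maximum principle. For the Laplacian it was proved by Schatz [20] on plane polygons and by Leykekhman and Li [12] on convex three-dimensional polyhedra. Those proofs use elliptic regularity on the domain. In (1.2) the remaining nodes may be isolated, or may lie along a curve or a fractal, so no such regularity is available. Our theorem includes nonconvex polyhedra as a special case.

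Estimates like (1.5) go back to Baiocchi [2] and Nitsche [15]. Christof [7] derived them from stability with respect to the obstacle, which he obtained from the discrete maximum principle. Pointwise a posteriori estimates are known without angle conditions [17]. To our knowledge, (1.2)–(1.4) have not been proved before for general quasi-uniform meshes.

As for Newton-type methods, the active set iteration can need a number of steps proportional to $n$ [19], and its iteration count grows under mesh refinement [18]. The bounds of [4, 14] for general P-matrices are polynomial in a condition measure or in $n$. For symmetric M-matrices, Vladu [21] obtained $\tilde O(n^{1/3})$ interior point steps.

A word on notation. We put $N=\{1,\dots,n\}$, $\bar S=N\setminus S$ and $\kappa(M)=\|M\|\|M^{-1}\|$. The submatrix with rows $S$ and columns $S'$ is $M_{SS'}$. A maximum over the empty set is zero. The maximum norm of a function on a set $T$ is $\|\cdot\|_T$.

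## 2. A second constant for the P-matrix LCP.

This section shows that $\gamma(M)$ controls both the sensitivity to $\psi$ and the ratio $\beta(M)/\|M^{-1}\|$. For $\beta$, the formula in the next lemma is known; compare [6].

**LEMMA 2.1.** *Let $M$ be a P-matrix. The maxima that define $\beta(M)$ and $\gamma(M)$ are attained in $\{0,1\}^n$. Hence*

$$\beta(M)=\max_S\|M_{SS}^{-1}\|,\qquad \gamma(M)=\max\Big(1,\ \max_S\|M_{SS}^{-1}M_{S\bar S}\|\Big).$$

*Proof.* Fix $p,\psi$ and let $(I-D+DM)x=Dp+(I-D)\psi$. The number $d_i$ occurs only in row $i$, and affinely. By Cramer's rule, each $x_j$ is a quotient of two affine functions of $d_i$, with no pole in $[0,1]$. It is therefore monotone in $d_i$, so $|x_j|$ is maximized at a vertex of the cube. If $d$ is the indicator of $S$, the system reads $(Mx)_S=p_S$, $x_{\bar S}=\psi_{\bar S}$. Take $\psi=0$ for $\beta$ and $p=0$ for $\gamma$. □

**THEOREM 2.2.** *Let $M$ be a P-matrix. Then*

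(i) $\|x(q,\psi)-x(p,\chi)\|\le\beta(M)\|q-p\|+\gamma(M)\|\psi-\chi\|$;

(ii) $\|M^{-1}\|\le\beta(M)\le(1+\gamma(M))\|M^{-1}\|$;

(iii) *if $\|M\|=1$, then $\kappa(I-D+DM)\le(1+2\gamma(M))\kappa(M)$ for all $d\in[0,1]^n$.*

*Proof.* (i) As in [5], a difference of two minima is a convex combination of the differences of their arguments. Subtracting the two equations (1.1) gives, for some $d\in[0,1]^n$,

$$(I-D+DM)(x(q,\psi)-x(p,\chi))=D(p-q)+(I-D)(\psi-\chi).$$

(ii) The lower bound is the case $D=I$. The upper bound follows from

$$(I-D+DM)^{-1}D=\big(I-(I-D+DM)^{-1}(I-D)\big)M^{-1}.$$

(iii) We have $\|I-D+DM\|\le1$ and $\|(I-D+DM)^{-1}\|\le\beta(M)+\gamma(M)$. Now use (ii) and $\kappa(M)\ge1$. □

**Example 2.1.** The ratio $\beta(M)/\|M^{-1}\|$ is unbounded on symmetric positive definite matrices. Let $v_i=i^{-1/2}$ for $1\le i\le r$. Let $B$ be the $r\times(r-1)$ matrix with columns $(v_{i+1}/v_i)e_i-e_{i+1}$, where $e_i$ is the $i$th unit vector. For $0<\delta\le1$ define

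$$M^{-1}=\begin{pmatrix}I&B\\B^T&B^TB+\delta I\end{pmatrix}.$$

Then $M$ is positive definite and $\|M^{-1}\|\le7$. For $S=\{1,\dots,r\}$ and $\delta\to0$,

$$M_{SS}^{-1}=I-B(B^TB+\delta I)^{-1}B^T\to vv^T/v^Tv.$$

The limit has norm at least $\sqrt r/(1+\ln r)$.

## 3. A weak maximum principle on arbitrary sets of nodes.

Let $m\ge2$ and $k\ge1$. We make two assumptions.

**(A1)** The set $\Omega\subset(0,1)^m$ is the interior of the union of a finite face-to-face mesh of closed simplices $T$. Each $T$ has diameter at most $h$ and contains a ball of radius $\sigma h$.

**(A2)** The coefficients $A$ and $b$ are bounded and Lipschitz on $R^m$. The matrix $A$ is symmetric with eigenvalues at least $\nu\in(0,1]$. The function $c$ is bounded, measurable and nonnegative.

The inclusion in the unit cube is only a choice of scale. Let $W_h$ be the space of continuous functions on $\bar\Omega$ that are polynomials of degree at most $k$ on each simplex. Number its Lagrange nodes $z_j$ so that $z_1,\dots,z_n$ are the nodes in $\Omega$. Let $\varphi_j$ be the nodal basis and $I_h$ the nodal interpolation operator. For $S\subset N$, put $W_S=\operatorname{span}\{\varphi_i:i\in S\}$. Functions in $W_S$ vanish on $\partial\Omega$ and are extended by zero. Define

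$$a(u,v)=\int_\Omega\big(A\nabla u\cdot\nabla v+(b\cdot\nabla u)v+cuv\big),\qquad M_{ij}=a(\varphi_j,\varphi_i),\quad i,j\in N.$$

The constants $C,C_0,\eta_0,h_0$ below are positive and depend only on $m,k,\sigma,\nu$ and the bounds in (A2). The value of $C$ may change from line to line.

**Example 3.1.** Take linear elements on a uniform grid of the unit square, with all diagonals in the direction $(1,1)$. Let $b=0$, $c=0$, $A_{11}=A_{22}=1$ and $A_{12}=-t$, where $0<t<1$. A row of $M$ away from the boundary has diagonal entry $4+2t$, four entries $-(1+t)$ and two entries $t$. The corresponding row sum of $\tilde M$ is $-4t$. For small $h$ the entries of the symmetric matrix $\tilde M$ therefore have a negative sum, and $M$ is not an H-matrix.

We shall bound the discrete Green's function $u\in W_S$ by testing its equation with $I_h(u/\Phi)$. The positive weight $\Phi$ solves a *continuous* equation with weak absorption near the nodes outside $S$. Weighted energy estimates are classical for finite elements [15, 16], as is division by a positive solution for elliptic equations [1]. The new step is to choose the source of $\Phi$ so that it dominates the interpolation error caused by $\Phi$ itself, while its total mass stays bounded.

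Modify the coefficients outside $[0,1]^m$, using a cutoff function, so that they have period 3 in each variable. We work on the torus $R^m/3Z^m$, and integrals with no stated domain are over this torus. Let $1/H$ be a positive integer. Divide the torus into closed cubes $Q$ of side $H$ with vertices in $HZ^m$, and let $jQ$ be the concentric cube of side $jH$. A *step function* is constant inside each cube. Put

$$s_Q(v)=H^{1/2}\sup_{x\ne y\in3Q}\frac{|\nabla v(x)-\nabla v(y)|}{|x-y|^{1/2}}.$$

Let $V$ be a step function with

$$0\le V\le H^{-2},\qquad V\ge1\ \text{ outside }[0,1]^m.\tag{3.1}$$

For a nonzero step function $f\ge0$, consider

$$-\operatorname{div}(A\nabla\Phi+b\Phi)+V\Phi=f.\tag{3.2}$$

**LEMMA 3.1.** *Under (A2) and (3.1), equation (3.2) has a unique solution. It is positive, belongs to $W^{2,p}$ for all finite $p$, and satisfies*

(i) $\int V\Phi=\int f$ *and* $\int\Phi\le C\int f$;

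(ii) $f\le CH^{-2}\Phi$ *and* $|\nabla\Phi|\le CH^{-1}\Phi$, *so that* $\max_{5Q}\Phi\le C\min_{5Q}\Phi$;

(iii) $\displaystyle\sum_QH^m\frac{s_Q(\Phi)^2}{\min_Q\Phi}\le C\int f$.

*Proof.* Let $\mathcal Lv=-\operatorname{div}(A\nabla v)+b\cdot\nabla v$. By the strong maximum principle [11, Theorem 8.19], $(\mathcal L+V)v\ge0$ implies $v\ge0$. By the Fredholm alternative, $\mathcal L+V$ and its adjoint have inverses that preserve nonnegativity. The adjoint is the operator in (3.2). Elliptic regularity gives $\Phi\in W^{2,p}$.

(i) Integrating (3.2) gives the equality. Choose a smooth periodic function $\zeta$ equal to $-\exp(tx_1)$ near $[0,1]^m$, with $t$ so large that $\mathcal L\zeta\ge1$ on this cube. By (3.1), after adding a constant we have $0\le\zeta\le C$ and $(\mathcal L+V)\zeta\ge1$ on the whole torus. Thus $\int\Phi\le\int f\zeta\le C\int f$.

(ii) When $Q$ is rescaled to unit size, the coefficients of (3.2) remain bounded. The weak Harnack inequality for nonnegative supersolutions [11, Theorem 8.18] therefore gives $\Phi>0$ and

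$$H^{-m}\int_Q\Phi\le C\min_Q\Phi.$$

Testing (3.2) with a smooth bump function supported in $Q$ gives $f\le CH^{-2-m}\int_Q\Phi$ in $Q$. This proves the first inequality.

Consequently $\Phi$ solves a homogeneous equation with potential $V-f/\Phi$, which is bounded by $CH^{-2}$. Harnack's inequality and the interior $W^{2,p}$ estimate [11, Theorems 8.20 and 9.11] give the gradient bound.

(iii) We first prove

$$\int\frac{|\nabla^2\Phi|^2}{\Phi}\le CH^{-2}\int f.\tag{3.3}$$

The computation is of the kind used for the Fisher information of a diffusion [3]. Put

$$Y=\nabla\ln\Phi,\qquad X=AY,\qquad\Gamma=X\cdot Y,\qquad g=\Phi^{-1}\operatorname{div}(\Phi X)=\operatorname{div}X+\Gamma .$$

Sum over repeated indices. Two integrations by parts give

$$\int\Phi\,\partial_iX_j\,\partial_jX_i=\int\operatorname{div}(\Phi X)\operatorname{div}X-\int\partial_i\Phi\,X_j\,\partial_jX_i .$$

This holds for smooth vector fields, and by density for our $X\in W^{1,2}$. Since $Y\cdot\partial_jX=\frac12\partial_j\Gamma+\frac12Y\cdot(\partial_jA)Y$, one more integration by parts yields

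$$\int\Phi\,\partial_iX_j\,\partial_jX_i\le\int\Phi g\,(g-\Gamma/2)+C\int\Phi|Y|^3 .$$

The matrix $\nabla Y$ is symmetric, so $\operatorname{tr}((A\nabla Y)^2)\ge\nu^2|\nabla Y|^2$. It follows that

$$\partial_iX_j\,\partial_jX_i\ge\tfrac12\nu^2|\nabla Y|^2-C|Y|^2.$$

Also $\nu|Y|^2\le\Gamma\le|g|+C|\nabla Y|+C|Y|$. Together these give

$$\int\Phi\big(|\nabla Y|^2+|Y|^4\big)\le C\int\Phi\big(g^2+|g||Y|^2+|Y|^3+|Y|^2\big).$$

By (3.2), $|g|\le g_0+C(1+|Y|)$, where $g_0=V+f/\Phi$. Using Young's inequality to absorb the powers of $|Y|$, we obtain

$$\int\Phi\big(|\nabla Y|^2+|Y|^4\big)\le C\int\Phi(g_0^2+1).$$

By (i) and (ii), $g_0\le CH^{-2}$ and $\int\Phi g_0=2\int f$. The right side is therefore at most $CH^{-2}\int f$. Since $\nabla^2\Phi=\Phi(\nabla Y+YY^T)$, this proves (3.3).

Next we use the interior estimate

$$s_Q(v)\le C\big(H\|\operatorname{tr}(A\nabla^2v)\|_{5Q}+H^{-1-m/2}\|v\|_{L^2(5Q)}\big),$$

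which follows from [11, Theorems 9.20 and 9.11] and the embedding $W^{2,2m}\subset C^{1,1/2}$. Apply it to $v=\Phi-\ell$, with $\ell$ affine and $\|v\|_{L^2(5Q)}\le CH^2\|\nabla^2\Phi\|_{L^2(5Q)}$. By (3.2) and (ii),

$$|\operatorname{tr}(A\nabla^2v)|\le V\Phi+f+C\Phi/H.$$

By (ii), $\|V\Phi+f\|_{5Q}\le CH^{-2}\min_Q\Phi$. Because $V$ and $f$ are step functions, the same norm is also at most $CH^{-m}\int_{5Q}(V\Phi+f)$. Bounding its square by the product of these two estimates, we get

$$H^m\frac{s_Q(\Phi)^2}{\min_Q\Phi}\le C\int_{5Q}\Big(V\Phi+f+\Phi+H^2\frac{|\nabla^2\Phi|^2}{\Phi}\Big).$$

Sum over $Q$ and use (i) and (3.3). □

**LEMMA 3.2.** *Assume (A2) and (3.1). For every cube $Q_0$ there is a step function $f\ge0$, with $\int f\le2$ and $f\ge H^{-m}$ in $Q_0$, such that the solution of (3.2) satisfies*

$$\Phi\le Cf\quad\text{and}\quad s_Q(\Phi)^2\le Cf\Phi\qquad\text{inside every cube }Q.\tag{3.4}$$

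*Proof.* For a cube $J$, let $\Phi^J$ solve (3.2) with source $H^{-m}1_J$. Define a nonnegative matrix, indexed by the cubes, by

$$P_{QJ}=H^m\Big(\frac{s_Q(\Phi^J)^2}{\min_Q\Phi^J}+\max_Q\Phi^J\Big).$$

By Lemma 3.1, its column sums are at most a constant $C_0$. The Neumann series therefore gives a vector $t\ge0$ with

$$t=e_{Q_0}+(2C_0)^{-1}Pt,\qquad\sum_Qt_Q\le2.$$

Set $f=H^{-m}t_Q$ in $Q$. Then $\Phi=\sum_Jt_J\Phi^J$, and in $Q$ we have $\Phi\le H^{-m}(Pt)_Q\le2C_0f$. Since $s_Q$ is a seminorm, the Cauchy–Schwarz inequality gives, in $Q$,

$$s_Q(\Phi)^2\le\Big(\sum_Jt_J\frac{s_Q(\Phi^J)^2}{\min_Q\Phi^J}\Big)\Big(\sum_Jt_J\min_Q\Phi^J\Big)\le2C_0f\Phi.\qquad\square$$

From now on, $f$ and $\Phi$ are given by Lemma 3.2, and $\eta=h/H\le1$. For $u\in W_N$ put

$$w=u/\Phi,\qquad\rho=w-I_hw,\qquad E(B)=\int_B\big(\Phi|\nabla w|^2+fw^2\big).$$

We write $E$ when $B$ is the whole torus.

**LEMMA 3.3.** *Assume (A1), (A2) and (3.1). There is $\eta_0$ such that, for $\eta\le\eta_0$, every $u\in W_N$ and every simplex $T$ satisfy*

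$$\int_T\Phi\big(|\nabla\rho|^2+h^{-2}\rho^2\big)\le C\eta E(T),\qquad h^m\|\Phi\|_T\|\nabla w\|_T^2\le CE(T).\tag{3.5}$$

*Proof.* Let $\xi$ minimize $|w|$ on $T$, and let $\ell$ be the affine Taylor polynomial of $\Phi$ at $\xi$. Put

$$\mu=\Big(\frac{E(T)}{h^m\Phi(\xi)}\Big)^{1/2},\qquad v=\frac{u-w(\xi)\ell}{\Phi(\xi)}.$$

On $T$, the function $v$ is a polynomial of degree at most $k$, and

$$w=w(\xi)+v+R,\qquad R=v\Big(\frac{\Phi(\xi)}{\Phi}-1\Big)-w(\xi)\frac{\Phi-\ell}{\Phi}.$$

Both $v$ and $R$ vanish at $\xi$.

If $y\in T$ lies inside a cube $Q$, then $T\subset3Q$. By (3.4) and the choice of $\xi$,

$$w(\xi)^2\|\nabla(\Phi-\ell)\|_T^2\le w(y)^2\,\eta\,s_Q(\Phi)^2\le C\eta\,w(y)^2f(y)\Phi(\xi).$$

Average this over $y\in T$, and use Lemma 3.1(ii) to differentiate $R$. We obtain

$$\|\nabla R\|_T\le C\eta\|\nabla v\|_T+C\sqrt\eta\,\mu .$$

The inverse inequality for polynomials gives

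$$\|\nabla v\|_T\le Ch^{-m/2}\|\nabla v\|_{L^2(T)}\le C\mu+C\|\nabla R\|_T .$$

For small $\eta$, these two inequalities imply $\|\nabla R\|_T\le C\sqrt\eta\,\mu$ and $\|\nabla w\|_T\le C\mu$. Finally, $\rho=R-I_hR$ on $T$, so $\|\nabla\rho\|_T+h^{-1}\|\rho\|_T\le C\|\nabla R\|_T$. □

We now choose $V$. Fix $S\subset N$. In this section, the indices $j\notin S$ include those of the boundary nodes. Call a cube *marked* if it contains a node $z_j$ with $j\notin S$. Put

$$V=\eta^{m+1}H^{-2}\ \text{ in the marked cubes and outside }[0,1]^m,\qquad V=0\ \text{ elsewhere}.\tag{3.6}$$

Condition (3.1) holds if $H^2\le\eta^{m+1}$.

**LEMMA 3.4.** *Assume (A1), (A2) and (3.6). There is $\eta_0$ such that, if $\eta\le\eta_0$ and $H^2\le\eta^{m+1}$, then every $u\in W_S$ satisfies*

$$\sum_{Q\ \mathrm{marked}}\int_{3Q}\Phi w^2\le C\eta^{-m}H^2E\tag{3.7}$$

*and*

$$a(I_hw,u)\ge\frac\nu4E.\tag{3.8}$$

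*Proof.* For any set $B\subset3Q$ of positive measure, Poincaré's inequality on $3Q$ implies

$$\int_{3Q}w^2\le C\frac{H^m}{|B|}\Big(H^2\int_{3Q}|\nabla w|^2+\int_Bw^2\Big).\tag{3.9}$$

Indeed, the mean $\bar w$ of $w$ on $3Q$ satisfies $|B|\bar w^2\le2\int_Bw^2+2\int_{3Q}(w-\bar w)^2$.

If $Q$ is marked, then $w$ vanishes at a node of some simplex $T\subset3Q$. By (3.5), $\int_T\Phi w^2\le Ch^2E(T)$. Taking $B=T$ in (3.9) and using Lemma 3.1(ii), we find

$$\int_{3Q}\Phi w^2\le C\eta^{-m}H^2E(3Q).$$

Summation gives (3.7). Since $w=0$ outside $[0,1]^m$, it also gives

$$\int V\Phi w^2\le C\eta E.\tag{3.10}$$

Let $Z=A\nabla\Phi+b\Phi$, so that $-\operatorname{div}Z=f-V\Phi$. The functions $w$ and $\rho$ are Lipschitz on the torus and vanish outside $\Omega$. We may therefore integrate by parts. Since $u=\Phi w$ and $c\ge0$,

$$\begin{aligned}a(w,u)&=\int\Phi A\nabla w\cdot\nabla w+\int w\nabla w\cdot Z+\int c\Phi w^2\\&\ge\nu\int\Phi|\nabla w|^2+\frac12\int(f-V\Phi)w^2\ \ge\ \Big(\frac\nu2-C\eta\Big)E.\end{aligned}$$

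In the same way,

$$a(\rho,u)=\int\Phi A\nabla\rho\cdot\nabla w-\int\rho\,\nabla w\cdot Z+\int(f-V\Phi+c\Phi)\rho w .$$

By (3.5), the first term has absolute value at most $C\sqrt\eta\,E$. Since $|Z|\le C\Phi/H$, the second is bounded by $C\eta^{3/2}E$.

For the third, put $G=f+V\Phi+c\Phi\le CH^{-2}\Phi$. By (3.4) and (3.10), $\int Gw^2\le CE$. By (3.5), $\int G\rho^2\le C\eta^3E$. So the third term is also bounded by $C\eta^{3/2}E$.

Since $I_hw=w-\rho$, inequality (3.8) follows for small $\eta$. □

**THEOREM 3.5.** *Assume (A1), (A2) and $h\le h_0$. Then $M$ is a P-matrix, and for every $S\subset N$ and every $v\in W_h$,*

$$\|v\|_\Omega\le C\Big(\max_{j\notin S}|v(z_j)|+h^{-m}\max_{i\in S}|a(v,\varphi_i)|\Big).\tag{3.11}$$

*The first maximum includes the boundary nodes.*

*Proof.* Fix $\eta_0\le1$ for which Lemmas 3.3 and 3.4 hold, and let $1/H=\lfloor\eta_0/h\rfloor$. If $h_0$ is small, then $\eta_0/2\le\eta\le\eta_0$ and $H^2\le\eta^{m+1}$. Powers of $\eta$ can now be absorbed into $C$.

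The case $S=\emptyset$ is immediate. Otherwise fix $i\in S$. Use (3.6), and apply Lemma 3.2 with a cube $Q_0$ containing $z_i$. Observe that $u\in W_S$ implies $I_hw\in W_S$.

If $u\in W_S$ satisfies $a(v,u)=0$ for all $v\in W_S$, then (3.8) gives $E=0$, and so $u=0$. Thus $M_{SS}$ is nonsingular. The same argument applies with $b$ replaced by $tb$, for $0\le t\le1$. At $t=0$ the matrix is symmetric positive definite. By continuity, $\det M_{SS}>0$, and $M$ is a P-matrix.

Now let $u\in W_S$ be the discrete Green's function defined by

$$a(v,u)=v(z_i)\qquad\text{for all }v\in W_S.$$

By (3.8), $E\le Cw(z_i)$. In $Q_0$ we have $f\ge H^{-m}$. By Lemma 3.1(ii), it follows that $\Phi\ge H^{2-m}/C$ on $3Q_0$. Hence (3.9), with $B=Q_0$, gives $\int_{3Q_0}w^2\le CH^mE$. For a simplex $T\ni z_i$, this and (3.5) give

$$|w(z_i)|\le Ch^{-m/2}\|w\|_{L^2(T)}+h\|\nabla w\|_T\le C\sqrt E .$$

We conclude that $E\le C$.

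Two bounds follow. First, by equivalence of norms on each simplex and by (3.4),

$$h^m\sum_{l\in S}|u(z_l)|\le C\int\Phi|w|\le C\int f|w|\le C\Big(\int f\Big)^{1/2}E^{1/2}\le C.\tag{3.12}$$

Second, every simplex containing a node $z_j$ with $j\notin S$ lies in $3Q$ for some marked cube $Q$. Lemma 3.1 gives

$$\sum_{Q\ \mathrm{marked}}\int_{3Q}\Phi\le CH^2\int V\Phi\le CH^2.$$

By inverse inequalities, the Cauchy–Schwarz inequality and (3.7),

$$\sum_{j\notin S}|a(\varphi_j,u)|\le Ch^{-2}\sum_{Q\ \mathrm{marked}}\int_{3Q}\Phi|w|\le Ch^{-2}H^2\sqrt E\le C.\tag{3.13}$$

For $v\in W_h$, expanding $a(v,u)$ in each of its two arguments gives

$$v(z_i)=\sum_{l\in S}u(z_l)\,a(v,\varphi_l)-\sum_{j\notin S}v(z_j)\,a(\varphi_j,u).$$

By (3.12) and (3.13), the right side of (3.11) bounds every nodal value of $v$. Since $\|v\|_\Omega\le C\max_j|v(z_j)|$, the proof is complete. □

## 4. Perturbation and error bounds for obstacle problems.

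We now combine the last two sections.

**THEOREM 4.1.** *Assume (A1), (A2) and $h\le h_0$. Then*

(i) $\gamma(M)\le C$ *and* $\beta(M)\le Ch^{-m}$;

(ii) *the bounds (1.3) and (1.4) hold;*

(iii) *every $y\in R^n$ satisfies*

$$\|y-x(q,\psi)\|\le C\,\|\min(y-\psi,\;h^{-m}(My+q))\|;$$

(iv) *the matrix $\hat M=M/\|M\|$ satisfies $\kappa(I-D+D\hat M)\le C\kappa(M)$ for all $d\in[0,1]^n$.*

*Proof.* If $v=\sum_{j\in N}x_j\varphi_j$, then $a(v,\varphi_i)=(Mx)_i$. Thus (i) follows from (3.11) and Lemma 2.1. Parts (ii) and (iv) follow from Theorem 2.2, since $\gamma(\hat M)=\gamma(M)$ by Lemma 2.1. For (iii), let $r$ be the vector inside the norm on the right. Then $y=x(q-h^mr,\psi+r)$, and (1.4) applies. □

In particular, the sensitivity measure $\beta(M)\|M\|$ of [5] lies between $\kappa(M)$ and $C\kappa(M)$.

Next we consider the discretization error for $k=1$. Let $F\in L^2(\Omega)$ and $\Psi\in C(\bar\Omega)$. Suppose that $u\in H_0^1(\Omega)\cap C(\bar\Omega)$ solves the obstacle problem

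$$u\ge\Psi,\qquad a(u,v-u)\ge\int_\Omega F(v-u)\quad\text{for all }v\in H_0^1(\Omega)\text{ with }v\ge\Psi.\tag{4.1}$$

The discrete solution $u_h\in W_N$ has nodal values $x(q,\psi)$, where $q_i=-\int_\Omega F\varphi_i$ and $\psi_i=\Psi(z_i)$. The Ritz projection $R_hu\in W_N$ is defined by $a(R_hu-u,\varphi_i)=0$ for $i\in N$.

Let $N_0$ be the set of $i\in N$ for which $\{\varphi_i>0\}$ meets the contact set $\{u=\Psi\}$. Put

$$\delta_h=\max_{i\in N_0}(u-\Psi)(z_i).$$

The next proof follows the approach of [7], with (1.4) in place of the discrete maximum principle.

**THEOREM 4.2.** *Assume (A1), (A2), $h\le h_0$ and $k=1$. Let $u$ be as in (4.1). Then*

$$\|u-u_h\|_\Omega\le C\big(\|u-R_hu\|_\Omega+\delta_h\big).$$

*Proof.* Let $y_i=(R_hu)(z_i)$. Since $\varphi_i\ge0$, (4.1) gives

$$(My+q)_i=a(u,\varphi_i)-\int_\Omega F\varphi_i\ge0 .$$

Equality holds for $i\notin N_0$. To see this, test (4.1) with $v=u-t\max(\varphi_i-s,0)$, where $s>0$ and $t>0$ is small, divide by $t$, and let $s\to0$.

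Set $\chi_i=y_i$ for $i\in N_0$, and $\chi_i=\min(\psi_i,y_i)$ otherwise. Then $y=x(q,\chi)$. Since $u\ge\Psi$, we have $\|\chi-\psi\|\le\|u-R_hu\|_\Omega+\delta_h$. By (1.4), $\|R_hu-u_h\|_\Omega\le C\|\chi-\psi\|$. □

**COROLLARY 4.3.** *In Theorem 4.2, let the operator be $-\Delta$ and let $\Omega$ be a fixed convex polygon or convex three-dimensional polyhedron. If $u,\Psi\in C^{1,\alpha}(\bar\Omega)$ with $0<\alpha\le1$, then*

$$\|u-u_h\|_\Omega=O(h^{1+\alpha}|\ln h|).$$

*Proof.* On these domains, and for quasi-uniform meshes, it is known [20, 13] that

$$\|u-R_hu\|_\Omega\le C'|\ln h|\inf_{v\in W_N}\|u-v\|_\Omega,$$

with $C'$ independent of $h$ and $u$. The infimum is $O(h^{1+\alpha})$. At a contact point in $\Omega$, the nonnegative function $u-\Psi$ vanishes together with its gradient. Hence $\delta_h=O(h^{1+\alpha})$. □

## 5. Newton-type methods.

Theorem 4.1(iv) bounds the condition numbers of the Newton systems studied in [5]. In this section we show that $\gamma(M)$ also bounds how many such systems are needed, while $\beta(M)$ enters only through a logarithm. We use an exponential penalty, a standard device in linear programming [9].

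Let $M$ be a P-matrix, $q\ne0$ and $0<\epsilon<1$. Suppose that upper bounds $\beta\ge\beta(M)$ and $\gamma\ge\gamma(M)$ are given. Put

$$r=\|q\|,\qquad K=\beta\|M\|,\qquad\alpha=\frac1{16\gamma^2},\qquad L=2\ln\frac{128K\gamma^3}{\epsilon},\qquad\tau=\frac{\alpha}{4L}.$$

Define, componentwise,

$$w_\theta(x)=r\exp(-x/\theta),\qquad G_\theta(x)=Mx+q-w_\theta(x).$$

Start from $x^0=0$ and $\theta_0=2\beta r/\alpha$. At step $j$, solve the Newton system

$$(M+\Lambda_j)(x^{j+1}-x^j)=-G_{\theta_j}(x^j),\qquad\Lambda_j=\theta_j^{-1}\operatorname{diag}(w_{\theta_j}(x^j)).\tag{5.1}$$

If $2\gamma L\theta_j\le\epsilon\beta r$, return $x^{j+1}$. Otherwise set $\theta_{j+1}=\theta_j/(1+\tau)$.

Multiplication by $D=(I+\Lambda_j)^{-1}$ turns the matrix in (5.1) into $I-D+DM$. Therefore

$$\|(M+\Lambda_j)^{-1}\|\le\beta,\qquad\|(M+\Lambda_j)^{-1}\Lambda_j\|\le\gamma.\tag{5.2}$$

**THEOREM 5.1.** *Let $M$ be a P-matrix. In exact arithmetic, the method solves at most $2+128\gamma^2L^2$ linear systems and returns $x$ with $\|x-x(q,0)\|\le\epsilon\beta\|q\|$.*

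*Proof.* Every parameter used satisfies $\theta_j\ge\epsilon\beta r/(4\gamma L)$. Since $e^{L/2}\ge L$, this implies

$$2\beta re^{-L}\le\alpha\theta_j.\tag{5.3}$$

We prove by induction that, in every component,

$$|G_{\theta_j}(x^j)|\le\alpha w_{\theta_j}(x^j)+\alpha\theta_j/\beta.\tag{5.4}$$

For $j=0$ the left side is at most $2r=\alpha\theta_0/\beta$.

Assume (5.4), and write $\theta=\theta_j$, $x=x^{j+1}$ and $w=w_\theta(x)$. Split $G_\theta(x^j)=\Lambda_jv+v'$ with $\|v\|\le\alpha\theta$ and $\|v'\|\le\alpha\theta/\beta$. By (5.2), the vector $t=(x-x^j)/\theta$ satisfies $\|t\|\le2\gamma\alpha\le1$. By (5.1),

$$|G_\theta(x)_i|=w_i\,|1-e^{t_i}+t_ie^{t_i}|\le t_i^2w_i\le\alpha w_i/4.\tag{5.5}$$

In particular, $y=Mx+q$ satisfies $w/2\le y\le2w$.

Let $\mu=\max(L,\max_i(-x_i/\theta))$. If $x_i\le L\theta$, set $\chi_i=x_i$ and $p_i=q_i$. Otherwise set $\chi_i=0$ and $p_i=q_i-y_i$. Then $x=x(p,\chi)$. Theorem 2.2(i) and (5.3) give

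$$\|x-x(q,0)\|\le\gamma\mu\theta+2\beta re^{-L}\le2\gamma\mu\theta.\tag{5.6}$$

We claim that $\mu=L$. Otherwise, since $\|x(q,0)\|\le\beta r$,

$$re^\mu/2\le\|y\|\le r+\|M\|(\beta r+2\gamma\mu\theta_0)\le66K\gamma^3\mu r .$$

This is impossible, because $e^{\mu/2}\ge128K\gamma^3$ and $e^{\mu/2}\ge2\mu$.

If the method stops, (5.6) is the asserted error bound. If it continues, let $w'=w_{\theta_{j+1}}(x)$. When $|x_i|\le L\theta$, we have $e^{-\alpha/4}\le w_i/w_i'\le e^{\alpha/4}$, and (5.5) gives $|y_i-w_i'|\le\alpha w_i'$. When $x_i>L\theta$, both $y_i$ and $w_i'$ lie in $(0,2re^{-L}]$, and (5.3) gives $|y_i-w_i'|\le\alpha\theta_{j+1}/\beta$. This proves (5.4) for $j+1$.

The method stops once $\theta$ has decreased by the factor $64\gamma^3L/\epsilon\le e^L$. This takes at most $2+2L/\tau$ steps. □

**COROLLARY 5.2.** *Assume (A1), (A2), $h\le h_0$ and $0<\epsilon<1/2$. With the bounds $\beta,\gamma$ of Theorem 4.1(i), the method needs $O(\log^2(1/(h\epsilon)))$ linear systems to compute $x$ with*

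$$\|x-x(q,\psi)\|\le\epsilon\big(h^{-m}\|q\|+\|\psi\|\big).$$

*Proof.* We have $x(q,\psi)=\psi+x(q+M\psi,0)$, and there is nothing to compute if $q+M\psi=0$. Since $\|M\|\le Ch^{m-2}$, we have $K\le Ch^{-2}$ and

$$\beta\|q+M\psi\|\le Ch^{-2}\big(h^{-m}\|q\|+\|\psi\|\big).$$

Apply Theorem 5.1 with tolerance $\epsilon h^2/C$. □

## 6. Final remark.

For M-matrices, [5] tied together the conditioning of the LCP, of the linear system and of the Newton systems. Theorem 4.1 shows that for finite element matrices this connection does not depend on the signs of the entries. The maximum principle is needed only for the differential operator, where it supplies the weight $\Phi$.

The results have limits. We have not computed $C$ or $h_0$, and they depend on the ellipticity and the convection. The discretization error in Section 4 is treated only for linear elements. Corollary 5.2 counts linear systems, not the cost of solving them. Quasi-uniformity is used to make $\Phi$ vary slowly on every simplex, and we do not know whether (3.11) holds on all shape-regular meshes.
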